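# Level r of the Lasserre Hierarchy Implies the Rank Inequalities with Right-Hand Side below 2r and Can Violate the Next Ones by a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

The Lovász theta body of a graph satisfies every clique inequality, that is, every rank inequality with right-hand side 1. Coniglio and Gualandi found that slightly larger right-hand sides can give a better bound on the stability number than the theta function. We ask which level of the Lasserre hierarchy is needed to imply these inequalities, and how badly a lower level can violate them.

A short interpolation argument shows that level $r$ implies all rank inequalities with right-hand side at most $2r-1$. Our two main results describe what happens next. First, on an $n$-vertex graph with stability number $k\ge 2r$, the level-$r$ bound is at most $9^r n^{1-2r/(k+1)}$. This extends theorems of Kashin and Konyagin and of Alon and Kahale from the first level to all levels. Second, for every fixed $r\ge2$, we construct explicit graphs with stability number $2r$ whose level-$r$ bound is $\Omega(n^{1/(2r+6)})$. Thus, for fixed $r$, the worst violation jumps at right-hand side $2r$ from none to a factor between $\Omega(n^{1/(2r+6)})$ and $O(n^{1/(2r+1)})$.

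*Key words*: Maximum Stable Set Problem; Rank Inequalities; Lasserre Hierarchy; Theta Function; Integrality Gap

## 1. Introduction

Throughout, $G=(V,E)$ is a simple graph with $n$ vertices, and $\alpha(G)$ is the largest size of a *stable set*, a set of vertices spanning no edge. For $U\subseteq V$, write $x(U)=\sum_{j\in U}x_j$. The characteristic vector of every stable set satisfies the *rank inequality* (RI) $x(U)\le\alpha(G[U])$ of Chvátal (1975).

Coniglio and Gualandi (2022) proposed to organize RIs by their right-hand side (RHS). They studied the closure and the bound

$$R_\kappa(G)=\{x\ge0:\ x(U)\le\alpha(G[U])\text{ whenever }\alpha(G[U])\le\kappa\},\qquad \rho_\kappa(G)=\max_{x\in R_\kappa(G)}x(V).$$

In their experiments with $\kappa\le5$, this bound is sometimes stronger than the function $\vartheta(G)$ of Lovász (1979). That cannot happen for $\kappa=1$. Although optimizing over $R_1(G)$ is NP-hard, the tractable theta body lies inside it (Grötschel et al. 1988).

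The theta body is the first of the semidefinite relaxations $\mathrm{TH}_1(G)\supseteq\mathrm{TH}_2(G)\supseteq\cdots$ of Lasserre (2001). Let $\vartheta_r(G)$ be the maximum of $x(V)$ over $\mathrm{TH}_r(G)$. The experiments suggest a question: *for which $r$ and $\kappa$ is $\mathrm{TH}_r(G)$ always contained in $R_\kappa(G)$, and how large can $\vartheta_r(G)/\rho_\kappa(G)$ be otherwise?*

An RI with RHS $k$ is known to hold after $k$ rounds of the semidefinite operator of Lovász and Schrijver (1991), and at level $k$ of the Lasserre hierarchy (Laurent 2003). Special families, such as odd cycles, hold much earlier (Gouveia et al. 2010). Fawzi et al. (2017) showed, in the setting of polytopes whose facet functions take few values, that nonnegative interpolation can halve bounds of this kind.

The size of the violation has been studied at the first level. Kashin and Konyagin (1981) proved that $\alpha(G)\le2$ implies $\vartheta(G)=O(n^{1/3})$, and Alon (1994) constructed graphs attaining this order. Alon and Kahale (1998) proved that $\alpha(G)\le k$ implies $\vartheta(G)=O(n^{1-2/(k+1)})$.

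For higher levels, the results of Grigoriev (2001) on matchings and of Lauria and Nordström (2017) on cliques show that the level must grow linearly with the RHS. Polynomial gaps at every fixed level are known for random graphs with logarithmic stability number (Barak et al. 2019). We are not aware of earlier work that locates the RHS at which a polynomial violation first appears, or that extends the Alon–Kahale exponent to higher levels.

*Paper contributions.* We prove the following for every $r\ge1$.

1. $\mathrm{TH}_r(G)\subseteq R_{2r-1}(G)$ for every $G$. In particular, level 3 dominates the closure with $\kappa=5$. This is a direct application of the method of Fawzi et al. (2017).
2. If $\alpha(G[U])\le k$ and $k\ge2r$, then $x(U)\le9^r|U|^{1-2r/(k+1)}$ on $\mathrm{TH}_r(G)$.
3. For fixed $r\ge2$, there are explicit graphs with $\alpha(G)=2r$ and $\vartheta_r(G)=\Omega(n^{1/(2r+6)})$. The exponent improves to $1/(2r+4)$ for even $r$.

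Items 2 and 3 are the main results. At $k=2r$ their exponents are asymptotically equal as $r$ grows. We do not determine the exact exponent for any $r\ge2$.

*Paper outline.* Sections 2, 3, and 4 prove the three statements in this order. Section 5 lists what remains open.

## 2. Rank Inequalities Implied by Level r

Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$, regarded as functions on the characteristic vectors of stable sets. The monomials $x^\sigma=\prod_{j\in\sigma}x_j$, with $\sigma$ stable and $|\sigma|\le d$, form a basis of $\mathcal P_d$.

A *pseudo-expectation of level $r$* is a linear map $L:\mathcal P_{2r}\to\mathbb R$ with $L(1)=1$ and $L(f^2)\ge0$ for all $f\in\mathcal P_r$. The body $\mathrm{TH}_r(G)$ consists of the vectors $(L(x_j))_{j\in V}$. These vectors are nonnegative because $x_j=x_j^2$. The body is described by a semidefinite program with a matrix of order $O(n^r)$, and $\vartheta_1=\vartheta$ (Laurent 2003, Gouveia et al. 2010).

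In this section and the next, fix such an $L$, let $m=2r$, and define

$$\|f\|=L(f^m)^{1/m}\qquad(f\in\mathcal P_1).$$

A nonnegative univariate polynomial is a sum of squares. Hence any inequality of degree at most $m$ that holds for all real $t$ remains valid after substituting $t=f$ and applying $L$.

**LEMMA 1.** *The function $\|\cdot\|$ is a seminorm on $\mathcal P_1$, and $L(f^j)\le\|f\|^j$ for $1\le j\le m$.*

*Proof.* The second derivative of $t\mapsto L((f+tg)^m)$ is $m(m-1)L\big(((f+tg)^{r-1}g)^2\big)\ge0$. Thus $f\mapsto L(f^m)$ is convex, nonnegative, even, and homogeneous of degree $m$, so its $m$th root is a seminorm.

For $s>0$ and all real $t$, the arithmetic-geometric mean inequality gives $t^j\le\frac jm s^{j-m}t^m+(1-\frac jm)s^j$. Substitute $f$, apply $L$, and let $s$ decrease to $\|f\|$. Q.E.D.

The next lemma applies nonnegative interpolation to the top moment, which we will need in Section 3.

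**LEMMA 2.** *If $f\in\mathcal P_1$ takes values in $\{0,1,\dots,m-1\}$ on all stable sets, then $\|f\|\le m-1$.*

*Proof.* Let $\ell=m-1$, which is odd, and let $\phi(t)=\frac1m\sum_{j=0}^{\ell}(t/\ell)^j$. Then $\ell^m-t^m=m\ell^\ell(\ell-t)\phi(t)$. Since $(\ell-f)\binom f\ell$ vanishes on stable sets, it suffices to prove

$$(\ell-t)\left(\phi(t)-\binom t\ell\right)\ge0\quad\text{for all real }t,\qquad\text{where }\binom t\ell=\prod_{i=0}^{\ell-1}\frac{t-i}{\ell-i}.$$

There are four cases.

- If $t\ge\ell$, then $\binom t\ell\ge(t/\ell)^\ell\ge\phi(t)$.
- If $\ell-1\le t\le\ell$, then $\binom t\ell\le(t/\ell)^\ell\le\phi(t)$.
- If $j\le t\le j+1$ for an integer $0\le j\le\ell-2$, then $\left|\binom t\ell\right|\le\frac{(j+1)!\,(\ell-1-j)!}{4\,\ell!}\le\frac1{4\ell}\le\frac1m\le\phi(t)$.
- If $t\le0$, put $s=t/\ell$. Then $\phi(t)=\frac{1-s^m}{m(1-s)}\ge-|s|^\ell\ge\binom t\ell$. Q.E.D.

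**THEOREM 1.** *For every graph, $\mathrm{TH}_r(G)\subseteq R_{2r-1}(G)$. Consequently,*

$$\alpha(G)\le\vartheta_r(G)\le\rho_{2r-1}(G),$$

*and $\vartheta_r(G)=\alpha(G)$ whenever $r>\alpha(G)/2$.*

*Proof.* Suppose $\alpha(G[U])=k\le m-1$, and let $f=x(U)+m-1-k$. Lemmas 1 and 2 give $L(f)\le\|f\|\le m-1$, that is, $L(x(U))\le k$. The last assertion is the case $U=V$. Q.E.D.

## 3. Bounding the Violation of the Remaining Rank Inequalities

For $j\in U$, let $U_j$ be the set of vertices of $U\setminus\{j\}$ that are not adjacent to $j$. Then $\alpha(G[U_j])\le\alpha(G[U])-1$. Conditioning $L$ on $x_j=1$ would pass to $U_j$ at the cost of one level. The following inequality passes to $U_j$ while keeping the same $L$.

**LEMMA 3.** *For every nonempty $U\subseteq V$,*

$$\|x(U)\|^{m+1}\le|U|\,\max_{j\in U}\big(1+\|x(U_j)\|\big)^m.$$

*Proof.* Let $t=x(U)$ and $g_j=1+x(U_j)$. On stable sets $x_jt=x_jg_j$, and therefore

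$$t^m=\sum_{j\in U}x_jt^{m-1}=\sum_{j\in U}(x_jt^{r-1})\,g_j^r.$$

Both factors in each term belong to $\mathcal P_r$. The Cauchy–Schwarz inequality and Lemma 1 give

$$\|t\|^{2m}\le\Big(\sum_{j\in U}L(x_jt^{m-2})\Big)\Big(\sum_{j\in U}L(g_j^m)\Big)=L(t^{m-1})\sum_{j\in U}\|g_j\|^m\le\|t\|^{m-1}\sum_{j\in U}\|g_j\|^m.$$

Finally, $\|g_j\|\le1+\|x(U_j)\|$. Q.E.D.

We combine this inequality with an induction on non-neighborhoods, as Alon and Kahale (1998) do for $r=1$.

**THEOREM 2.** *Let $k\ge2r-1$ and let $U$ be nonempty with $\alpha(G[U])\le k$. Every $x\in\mathrm{TH}_r(G)$ satisfies*

$$x(U)\le9^r\,|U|^{1-2r/(k+1)}.$$

*In particular, $\alpha(G)\le2r$ implies $\vartheta_r(G)\le9^rn^{1/(2r+1)}$.*

*Proof.* Let $c=3^m$, $N=|U|$, and $\beta=1-m/(k+1)$. By Lemma 1, it suffices to prove $\|x(U)\|\le cN^\beta$. We use induction on $k$ and, for fixed $k$, on $N$. The empty set has seminorm zero, and Lemma 2 settles $k=m-1$. Let $k\ge m$ and put $D=\beta^{-k/m}N^{k/(k+1)}$.

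Suppose first that $d=|U_j|\ge D$ for some $j\in U$. Then $d^{-m/k}\le\beta N^{\beta-1}$. By concavity,

$$d^{1-m/k}\le\beta N^{\beta-1}d\le N^\beta-(N-d)^\beta.$$

The triangle inequality and the induction hypotheses give

$$\|x(U)\|\le\|x(U\setminus U_j)\|+\|x(U_j)\|\le c(N-d)^\beta+cd^{1-m/k}\le cN^\beta.$$

Otherwise $|U_j|<D$ for every $j$. Since $1/\beta=1+m/(k+1-m)$, we have $\beta^{-(k-m)/m}\le e$. As $c\ge9$, it follows that

$$1+\|x(U_j)\|\le1+cD^{1-m/k}\le1+ecN^{(k-m)/(k+1)}\le3cN^{(k-m)/(k+1)}.$$

Lemma 3 now gives

$$\|x(U)\|^{m+1}\le3^mc^mN^{1+m(k-m)/(k+1)}=c^{m+1}N^{(m+1)\beta}.$$

Q.E.D.

## 4. A Polynomial Violation at Right-Hand Side 2r

In this section $r\ge2$ is fixed, $k=2r$, and $q$ is a prime that is sufficiently large in terms of $r$.

### 4.1. The graphs

The vertices of $G_{r,q}$ are the pairs $(s,p)$, where $s\in\mathbb F_q$ and $p$ is a polynomial over $\mathbb F_q$ of degree less than $k$ with $p(s)=0$. There are $q^k$ vertices. Two distinct vertices $(s,p_s)$ and $(t,p_t)$ are *nonadjacent* if and only if $s\ne t$ and

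$$p_s(t)+p_t(s)=(s^k-t^k)^2.\tag{1}$$

Labeling points by pairwise consistent polynomials is familiar from the key distribution scheme of Blom (1985). Here the right-hand side of (1) makes any $k+1$ labels inconsistent.

For $S\subseteq\mathbb F_q$, let $X_S$ be the family of stable sets of the form $\{(s,p_s):s\in S\}$. We identify $X_S$ with the solution set of the linear system (1), taken over all $s,t\in S$. The equations with $s=t$ say that $p_s(s)=0$.

**PROPOSITION 1.** *We have $\alpha(G_{r,q})=k$. If $S\subseteq T$ and $|T|\le k$, the restriction to $S$ of a uniformly random element of $X_T$ is uniform on $X_S$.*

*Proof.* Let $|S|<k$ and $t\notin S$. Extending an element of $X_S$ to $S\cup\{t\}$ prescribes $p_t$ at $|S|+1\le k$ points. There are exactly $q^{k-1-|S|}$ extensions. This proves the second assertion and shows that $\alpha\ge k$.

Now let $|S|=k+1$, and put $c_s=\prod_{t\in S\setminus\{s\}}(s-t)^{-1}$. By Lagrange interpolation, $\sum_sc_sp(s)=0$ whenever $\deg p<k$, while $\sum_sc_ss^k=1$. Multiply (1) by $c_sc_t$ and sum over all $s,t\in S$. The left-hand side becomes $0$ and the right-hand side becomes $-2$. Hence $X_S$ is empty. Q.E.D.

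### 4.2. Minimal covers of a bivector

The Fourier characters of the spaces $X_S$ will be indexed by bivectors. We first establish the two counting results needed to control them.

Let $K$ be a field of characteristic other than 2, and put $v(s)=(1,s,\dots,s^{k-1})\in K^k$. Any $k$ of these vectors are independent. Identifying a polynomial with its coefficient vector, we have $p(s)=p^{\top}v(s)$.

A set $S\subseteq K$ *covers* $\omega\in\Lambda^2K^k$ if

$$\omega=\sum_{s\in S}v(s)\wedge u_s\quad\text{for some vectors }u_s.$$

Equivalently, $\omega$ vanishes modulo the span of the $v(s)$, $s\in S$. A cover is *minimal* if no proper subset is a cover.

We use *Cartan's lemma*: for independent vectors $a_i$, we have $\sum_ia_i\wedge b_i=0$ if and only if $b_i=\sum_j\mu_{ij}a_j$ for a symmetric matrix $\mu$.

**LEMMA 4.** *Let $C\subseteq K$ and $1\le a\le r/2$, with $|C|+a\le r$. A bivector has at most $a!\,2^a$ minimal covers $M\supseteq C$ of size $|C|+a$.*

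*Proof.* Otherwise, the sunflower lemma of Erdős and Rado (1960), applied to the sets $M\setminus C$, gives three such covers whose pairwise intersections all equal one set $M_0$. Their union has at most $|C|+3a\le k$ elements.

Extend the corresponding vectors $v(s)$ to a basis of $K^k$, and expand $\omega$ in wedges of pairs of basis vectors. A subset of the union covers $\omega$ exactly when it meets every pair with a nonzero coefficient. A pair that misses $M_0$ cannot meet all three covers. Thus $M_0$ is a cover, contradicting minimality. Q.E.D.

Larger covers can vary in families. The key fact is that such a family has only one parameter.

**LEMMA 5.** *There is a constant $B_r$ such that, for all sufficiently large primes $q$, every $\omega\in\Lambda^2\mathbb F_q^k$ has at most $B_rq$ minimal covers of size at most $r$.*

*Proof.* Fix $1\le a\le r$. For algebraically closed $K$ and $\omega\in\Lambda^2K^k$, let $Y_\omega\subseteq K^a$ consist of the tuples whose coordinates are distinct and form a minimal cover.

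Distinct points $s_1,\dots,s_a$ form a cover exactly when $\omega$, viewed as an alternating form, vanishes on all pairs of the polynomials $y^j\prod_i(y-s_i)$, $0\le j<k-a$. Thus $Y_\omega$ is a Zariski-open subset of the zero set of boundedly many equations of bounded degree. These equations have integer coefficients in $\omega$ and $s$.

*Step 1: reduction to the complex numbers.* It suffices to show that $\dim Y_\omega\le1$ for every $\omega$ when $K=\mathbb C$.

Indeed, the $Y_\omega$ are the fibers of a family of finite type over $\mathbb Z$. By Chevalley's constructibility theorems, the locus of fibers of dimension at least two is constructible, and so is its image in $\operatorname{Spec}\mathbb Z$. If that image misses characteristic zero, it is finite. So $\dim Y_\omega\le1$ also holds over $\overline{\mathbb F}_q$ for all large $q$.

By Bézout's inequality, the components of the closure of $Y_\omega$ have total degree bounded in terms of $r$. An irreducible affine curve of degree $D$ has at most $Dq$ points over $\mathbb F_q$, as one sees by slicing along a nonconstant coordinate. Summing over components and over $a$ then proves the lemma.

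*Step 2: a two-parameter family.* Suppose, for a contradiction, that $Y_\omega\subseteq\mathbb C^a$ contains a connected complex submanifold $\Omega$ of dimension two. Let $I$ index the coordinates that are nonconstant on $\Omega$, and let $C$ be the set of values of the other coordinates.

After shrinking $\Omega$, each $ds_i$ with $i\in I$ is nowhere zero, and each $ds_i\wedge ds_j$ is either nowhere zero or identically zero. Write $i\sim j$ in the latter case. This is an equivalence relation on $I$. It has at least two classes because $\dim\Omega=2$.

Shrinking again, we may assume that $s_j$ is a function of $s_i$ whenever $i\sim j$. When $i\not\sim j$, the pair $(s_i,s_j)$ is a system of local coordinates. Hence some nonempty open $\Omega'\subseteq\Omega$ has the following property:

> (P) For $s,t\in\Omega'$ and distinct classes $J,J'$, some point of $\Omega$ agrees with $s$ on $J$ and with $t$ on $J'$.

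From now on we work in $H=\mathbb C^k/\operatorname{span}\{v(y):y\in C\}$, keeping the same names for the images of $v$ and $\omega$. Since $|C|+2|I|\le k$, Hermite interpolation gives two facts in $H$:

- the vectors $v(y)$ at any $2|I|$ distinct points outside $C$ are independent;
- for $s\in\Omega$, the $2|I|$ vectors $v(s_i),v'(s_i)$, $i\in I$, are independent.

For $J\subseteq I$, put $H_J(s)=\operatorname{span}\{v(s_i):i\in J\}$.

*Step 3: differentiating the cover.* Write $\omega=\sum_{i\in I}v(s_i)\wedge u_i(s)$. This linear system for the $u_i$ has constant rank, so its solution can locally be chosen holomorphic in $s$. Minimality gives $u_i\notin H_I(s)$, since otherwise the $i$th term could be absorbed into the others.

Differentiating along a tangent vector $\dot s$ and reducing modulo $H_I(s)$ gives

$$\sum_{i\in I}\dot s_i\,v'(s_i)\wedge u_i\equiv0.$$

Apply Cartan's lemma first to a tangent vector with $\dot s_i\ne0$ for all $i\in I$. It shows that $u_i\equiv\sum_j\mu_{ij}v'(s_j)$ for some matrix $\mu$. Applied to arbitrary tangent vectors, it then gives $\mu_{ij}\,ds_i=\mu_{ji}\,ds_j$. Therefore $\mu_{ij}=0$ unless $i\sim j$. Moreover, no row of $\mu$ is zero.

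*Step 4: splitting $\omega$.* For $f\in H^*$, define the contraction by $\iota_f(b\wedge b')=f(b')b-f(b)b'$. The space $W=\{\iota_f\omega:f\in H^*\}$ carries the nondegenerate alternating form $\langle\iota_f\omega,w\rangle=f(w)$. Let

$$A(s)=\{\iota_f\omega:\ f\text{ vanishes on }H_I(s)\}.$$

For such $f$, we have $\iota_f\omega=\sum_{i,j}\mu_{ij}f(v'(s_j))\,v(s_i)$, and the numbers $f(v'(s_j))$ are arbitrary. Step 3 therefore gives a decomposition over the classes,

$$A(s)=\bigoplus_JA_J(s),\qquad0\ne A_J(s)\subseteq H_J(s).$$

By the definition of the form, $A(s)^\perp=W\cap H_I(s)$. This space contains $A(s)$, so its dimension is at least $\frac12\dim W$.

For any $s\in\Omega$, a generic $t\in\Omega$ shares no coordinate value with $s$ on $I$. For every such $t$ we have $H_I(s)\cap H_I(t)=0$, so both $A(s)^\perp$ and $A(t)^\perp$ have dimension exactly $\frac12\dim W$. Consequently,

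$$A(s)=A(s)^\perp=W\cap H_I(s),\qquad W=A(s)\oplus A(t).$$

In particular, $A_J(s)=W\cap H_J(s)$ depends only on the coordinates of $s$ in $J$. Property (P) now gives $A_J(s)\perp A_{J'}(t)$ for all $s,t\in\Omega'$ and all distinct classes $J,J'$.

Choose $s,t,w\in\Omega'$ whose $3|I|$ coordinates indexed by $I$ are distinct. Then $W$ is the orthogonal direct sum of the spaces $W_J=A_J(s)\oplus A_J(t)$. The space $A_J(w)$ is orthogonal to every $W_{J'}$ with $J'\ne J$, so it lies in $W_J$ by nondegeneracy. Thus

$$0\ne A_J(w)\subseteq H_J(w)\cap\big(H_J(s)+H_J(t)\big).$$

This is a linear dependence among the vectors $v(y)$ at $3|J|$ distinct points outside $C$. A smallest class has $|J|\le|I|/2$, so $3|J|\le2|I|$, contradicting Step 2. Q.E.D.

### 4.3. The pseudo-expectation

The functional below behaves as if each $s\in\mathbb F_q$ were selected independently with probability $\varepsilon$ and the selected points received uniformly random consistent labels. We decompose its moment matrix by Fourier characters, as Grigoriev (2001) and Schoenebeck (2008) do for linear systems. In their setting the phases within a block are consistent, which gives positivity. We do not assume this consistency, and instead use Lemmas 4 and 5 to make the diagonal dominate.

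**THEOREM 3.** *Let $r\ge2$ and $h=\lfloor r/2\rfloor+1$. There is $c_r>0$ such that, for every sufficiently large prime $q$, the graph $G_{r,q}$ has $n=q^{2r}$ vertices, stability number $2r$, and*

$$\vartheta_r(G_{r,q})\ge c_r\,q^{1-1/h}\ge c_r\,n^{1/(2r+6)}.$$

*For even $r$, the middle expression equals $c_r\,n^{1/(2r+4)}$.*

*Proof.* Put $\varepsilon=cq^{-1/h}$, where $0<c\le1/2$ will be chosen in terms of $r$. Define

$$L(x^\sigma)=\frac{\varepsilon^{|S|}}{|X_S|}\qquad(\sigma\in X_S,\ |S|\le2r).$$

Then $L(1)=1$ and $L(x(V))=\varepsilon q=cq^{1-1/h}$. We extend $L$ complex-linearly and prove that $L(|f|^2)\ge0$ for every $f$ of degree at most $r$.

For $g:X_S\to\mathbb C$, write $[g]_S=\sum_{\sigma\in X_S}g(\sigma)x^\sigma$. A function on $X_S$ is also a function on $X_T$ for $T\supseteq S$, by restriction of the argument. With this convention $[g]_S[g']_T=[gg']_{S\cup T}$. Hence, for $|S|,|T|\le r$,

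$$L\big([g]_S\,\overline{[g']_T}\big)=\varepsilon^{|S\cup T|}\,\mathbb E\big[g\,\overline{g'}\big].\tag{2}$$

By Proposition 1, the expectation can be taken uniformly on $X_F$ for any $F\supseteq S\cup T$ with $|F|\le k$.

*Characters.* For $|S|\le k$, the functions on $X_S$ are spanned by the characters

$$\chi=\exp\Big(\frac{2\pi\mathrm i}{q}\sum_{s\in S}p_s^{\top}u_s\Big),\qquad u_s\in\mathbb F_q^k.$$

Call $\omega=\sum_sv(s)\wedge u_s$ the *frequency* of $\chi$. It does not change when $\chi$ is regarded as a character on a larger set.

The form $\sum_sp_s^{\top}u_s$ is constant on the affine space $X_S$ exactly when it is a linear combination of the left-hand sides of (1). This means that $u_s=\sum_t\mu_{st}v(t)$ with $\mu$ symmetric, which by Cartan's lemma means $\omega=0$. It follows that characters of equal frequency are proportional, and characters of different frequencies are orthogonal.

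*A spanning family.* For each $\omega$ and each cover $S$ of $\omega$ with $|S|\le r$, choose a minimal cover $M(S)\subseteq S$ and a character $\chi_S$ on $X_{M(S)}$ of frequency $\omega$. Put

$$b_{\omega,S}=[\chi_S]_{M(S)}\prod_{s\in S\setminus M(S)}\big([1]_{\{s\}}-\varepsilon\big).$$

This equals $[\chi_S]_S$ plus terms indexed by proper subsets of $S$. By induction on $|S|$, the $b_{\omega,S}$ span all complex polynomials of degree at most $r$ on stable sets. By (2), elements with different frequencies are orthogonal under $L$. We may therefore fix $\omega$ and write $b_S=b_{\omega,S}$.

Let $(\zeta_s)_{s\in\mathbb F_q}$ be independent Bernoulli variables with mean $\varepsilon$, and put

$$\eta_S=\prod_{s\in M(S)}\zeta_s\prod_{s\in S\setminus M(S)}(\zeta_s-\varepsilon).$$

Expanding the products and using (2) gives $L(b_S\overline{b_T})=\mathbb E[\chi_S\overline{\chi_T}]\;\mathbb E[\eta_S\eta_T]$. Independence then yields:

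- $L(|b_S|^2)\ge2^{-r}\varepsilon^{|S|}$;
- $|L(b_S\overline{b_T})|\le\varepsilon^{|S\cup T|}$;
- $L(b_S\overline{b_T})=0$ unless $S\setminus T\subseteq M(S)$ and $T\setminus S\subseteq M(T)$.

*Counting the nonzero entries.* For $C\subseteq\mathbb F_q$, let $\mathcal F_C$ be the family of covers $S\supsetneq C$ with $|S|\le r$ and $S\setminus C\subseteq M(S)$. Such an $S$ equals $C\cup M(S)$, so it is determined by $M(S)$.

Consider the members with $|S\setminus C|=a$. If $a<h$, there are at most $2^r$ choices for $M(S)\cap C$, and Lemma 4 bounds the number of members by $2^ra!\,2^a\le4^rr!$. If $a\ge h$, Lemma 5 bounds it by $B_rq$, and $q\varepsilon^a\le c$. Hence

$$\sum_{S\in\mathcal F_C}\varepsilon^{|S\setminus C|}\le\delta,\qquad\text{where }\delta=rc\,(4^rr!+B_r).\tag{3}$$

*Positivity.* Let $f=\sum_S\xi_S\,\varepsilon^{-|S|/2}b_S$. Set $\xi_C=0$ when $C$ is not a cover of size at most $r$, and define

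$$Q_C=\sum_{S\in\mathcal F_C}|\xi_S|\,\varepsilon^{|S\setminus C|/2}.$$

Each $S$ belongs to at most $2^r$ families $\mathcal F_C$. Thus (3) and the Cauchy–Schwarz inequality give $\sum_CQ_C^2\le2^r\delta\|\xi\|_2^2$.

The term of $L(|f|^2)$ indexed by $S\ne T$ has modulus at most $|\xi_S||\xi_T|\varepsilon^{|S\triangle T|/2}$. If it is nonzero and $C=S\cap T$, then each of $S,T$ either equals $C$ or belongs to $\mathcal F_C$. Grouping the terms by $C$, we obtain

$$L(|f|^2)\ge2^{-r}\|\xi\|_2^2-\sum_C\big(2|\xi_C|Q_C+Q_C^2\big)\ge\Big(2^{-r}-2\sqrt{2^r\delta}-2^r\delta\Big)\|\xi\|_2^2.$$

This is nonnegative once $c$ is small enough in terms of $r$. So $L$ is a pseudo-expectation of level $r$.

Finally, the exponent $(1-1/h)/(2r)$ equals $1/(2r+4)$ for even $r$. For odd $r\ge3$, it equals $\frac{r-1}{2r(r+1)}\ge\frac1{2r+6}$. Q.E.D.

On the variables belonging to any $2r$ values of $s$, the functional $L$ is an actual expectation. The lower bound therefore persists if the relaxation is strengthened by requiring all moments to be nonnegative.

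We can now answer the question posed in the introduction.

**COROLLARY 1.** *Fix $r,\kappa\ge1$. The inclusion $\mathrm{TH}_r(G)\subseteq R_\kappa(G)$ holds for every graph if and only if $\kappa\le2r-1$. If $\kappa\ge2r$, there is $c_r'>0$ such that, for all sufficiently large $n$,*

$$c_r'\,n^{1/(2r+6)}\le\max_{|V(G)|=n}\frac{\vartheta_r(G)}{\rho_\kappa(G)}\le9^r\,n^{1-2r/(\kappa+1)}.$$

*Proof.* Theorem 1 gives the inclusion for $\kappa\le2r-1$. Let $\kappa\ge2r$. By Theorem 2, dividing any point of $\mathrm{TH}_r(G)$ by $9^rn^{1-2r/(\kappa+1)}$ gives a point of $R_\kappa(G)$. This proves the upper bound.

If $\alpha(G)=2r$, then $\rho_\kappa(G)=2r$. The lower bound thus follows from Theorem 3 for $r\ge2$, and from the graphs of Alon (1994) with $\alpha=2$ and $\vartheta=\Omega(n^{1/3})$ for $r=1$. To reach a given $n$, take the largest member of the family with at most $n$ vertices, which has $\Omega(n)$ vertices (by Bertrand's postulate when $r\ge2$). Then add vertices adjacent to all others. This preserves $\alpha$ and does not decrease $\vartheta_r$. The lower bound also shows that the inclusion fails. Q.E.D.

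## 5. Concluding Remarks

The right-hand side by which Coniglio and Gualandi classify rank inequalities determines exactly which level of the Lasserre hierarchy implies all of them: level $\lfloor\kappa/2\rfloor+1$ is necessary and sufficient for $R_\kappa$. For fixed $\kappa\ge2$, the preceding level can already miss the closure bound by a polynomial factor.

Two questions remain. The first is whether the exponent $1/(2r+1)$ at right-hand side $2r$ is attained for $r\ge2$, as it is for $r=1$. Our proof of Theorem 3 bounds the off-diagonal entries in absolute value and so ignores any cancellation among their phases. The second is whether the exponent in Theorem 2 is close to optimal for $k>2r$, where Corollary 1 only repeats the lower bound for $k=2r$.
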